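# Generic Stability for Cooperative Semivectorial Bilevel Programs and the Kakeya Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider semivectorial bilevel programs with continuous data, a compact feasible region and a convex lower level with $p$ objectives. The leader is cooperative, that is, minimizes an increasing function of these objectives. We ask whether almost every linear perturbation of the objectives makes the follower's (weakly) efficient solution mapping lower semicontinuous at the solutions of all such leaders at once. We prove that this holds for all such programs if and only if the Kakeya conjecture for upper Minkowski dimension holds in all dimensions. Both statements are also equivalent to the assertion that, in all dimensions, the segments on a Lipschitz graph have a null set of directions. Without any conjecture, we obtain Hölder lower semicontinuity for $p\le3$. For $p\le2$ the underlying error bound has the sharp critical exponent $1/(p+1)$. For every $p$ and almost every perturbation, the responses that are at least as good as a solution form a set of dimension at most $\lceil\log_2p\rceil$.

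## 1. Introduction

A bilevel program describes two decision makers who act in turn. The leader fixes $x$, and the follower answers with a solution $y$ of an optimization problem that depends on $x$. The program is called semivectorial when the follower has several objectives, so that the answer is an efficient or a weakly efficient solution.

Bonnel and Morgan [1] treated this model by penalization. Dempe et al. [4] derived optimality conditions through scalarization, and Dempe and Mehlitz [5] compared the model with scalar bilevel programs. Its stability was studied by Li, Tang, Huang and Yang [12]. Their continuity results rest on the lower semicontinuity of the follower's solution mapping. They obtain this property from an injectivity condition of Tanino [15], from uniqueness of the response, or from a uniform gap assumption.

One would like to know whether this semicontinuity is typical. For one multiobjective problem, Yu [19] established it for the weakly efficient solutions on a residual set of continuous objectives. The usual finite-dimensional notion of genericity is to add linear functions to the objectives, which preserves convexity and linearity of the follower. See [8] for smooth strongly convex problems. In a nonsmooth convex problem, an efficient value attained twice produces a segment on the boundary of a convex set. The directions of such segments form a null set by the theorem of Ewald, Larman and Rogers [6].

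In a bilevel program, however, the leader may undo the perturbation. Semicontinuity then fails at some $x$, and a general leader may prefer exactly this $x$ (Example 1; compare [9] for scalar followers). We therefore consider *cooperative* leaders, who minimize an increasing function of the follower's objectives. We assume a compact feasible region, continuous objectives, a continuous feasible set mapping and convexity in $y$, but no convexity in $x$. Our question is the following.

> **(Q)** For almost every linear perturbation, are the follower's solution mappings lower semicontinuous at every solution of every cooperative leader?

Our main result, Theorem 4.5, is that (Q) has a positive answer for all programs exactly when the Kakeya conjecture for upper Minkowski dimension is true in all dimensions. This remains so for programs with one follower variable, objectives affine in it, and data of any fixed finite smoothness. The same theorem shows that the conjecture is equivalent to the null-set statement of [6] for Lipschitz graphs in all dimensions. It is also equivalent to the apparently weaker Kakeya conjecture for Assouad dimension in all dimensions, whose three-dimensional case is the subject of [16]. To our knowledge these equivalences are new.

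Known Kakeya estimates then give unconditional results (Theorem 4.2). The answer to (Q) is positive, with a Hölder rate, for at most three objectives. For any number of objectives, the set of tied responses has at most logarithmic dimension.

The harder direction is to turn an arbitrary counterexample to the Kakeya conjecture into an unstable program. For this we construct a function of prescribed finite smoothness with an interval of level sets, each containing a segment in every direction of an open set (Lemma 4.3).

Section 2 fixes the notation and recalls the Kakeya estimates that we use. Section 3 treats the lower-level problem. Section 4 contains the results for bilevel programs and the equivalence, and Section 5 concludes.

## 2. Preliminaries

For $u,u'\in\mathbb R^p$, we write $u\preceq u'$ if $u_i\le u_i'$ for all $i$, and $u\prec u'$ if $u_i<u_i'$ for all $i$. We put $e=(1,\dots,1)^\top$. Distances are measured in the maximum norm $|\cdot|$, and cubes are closed and parallel to the axes. A *dyadic* number is one of the form $2^{-j}$ with an integer $j\ge1$. The letter $C$ denotes constants that may change from line to line.

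### 2.1. Parametric multiobjective program

Let $D\subset\mathbb R^m\times\mathbb R^n$ be nonempty and compact, and let $f:D\to\mathbb R^p$ be continuous. Put $K(x)=\{y\mid(x,y)\in D\}$ and $X=\{x\mid K(x)\ne\emptyset\}$. For $A\in\mathbb R^{p\times n}$, the lower-level problem is

$$\min_y\ f_A(x,y):=f(x,y)+Ay\quad\text{s.t.}\quad y\in K(x).\tag{1}$$

**Throughout, each set $K(x)$ and each function $f_i(x,\cdot)$ is convex.** Continuity of $K$ is assumed only where stated.

For $(x,y)\in D$ define the *tie set*

$$T_A(x,y):=\{z\in K(x)\mid f_A(x,z)\preceq f_A(x,y)\}.$$

It is convex and compact. The efficient solution set $E_A(x)$ consists of the $y\in K(x)$ for which $f_A(x,\cdot)$ is constant on $T_A(x,y)$. The weakly efficient solution set $WE_A(x)$ consists of the $y\in K(x)$ for which no $z\in K(x)$ satisfies $f_A(x,z)\prec f_A(x,y)$. We also need the set of jointly weakly efficient pairs,

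$$J_A:=\{(x,y)\in D\mid\text{no }(x',y')\in D\text{ satisfies }f_A(x',y')\prec f_A(x,y)\}.$$

### 2.2. Known definitions and results

**Definition 2.1.** A set-valued mapping $\Xi$ from $X$ to $\mathbb R^n$ is *lower semicontinuous* (l.s.c.) *at* $(x,y)$ if $\operatorname{dist}(y,\Xi(x'))\to0$ as $x'\to x$ in $X$.

Lower semicontinuity at $x$ in the sense of Hogan, as used in [12], means that this holds for every $y\in\Xi(x)$. The mapping $K$ has a compact graph, and it is called *continuous* if it is l.s.c. at every point of $D$.

**Definition 2.2.** For a bounded set $S$, let $N(S,\delta)$ be the least number of cubes of side $\delta$ that cover $S$. The *upper* and *lower Minkowski dimensions* of $S$ are the upper and lower limits of $\log N(S,\delta)/\log(1/\delta)$ as $\delta\to0$.

Both are at least the Hausdorff dimension. The Assouad dimension of a bounded subset of $\mathbb R^d$ lies between its upper Minkowski dimension and $d$. It is monotone, stable under finite unions and invariant under bi-Lipschitz maps [7].

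**Definition 2.3.** Let $1\le k<d$. A *$(d,k)$-set* is a compact subset of $\mathbb R^d$ that contains a translate of every $k$-dimensional Euclidean disc of diameter one. A $(d,1)$-set is a *Besicovitch set*. We denote by $\alpha(d,k)$ the infimum of the lower Minkowski dimensions of all $(d,k)$-sets.

In this paper, the *Kakeya conjecture* is the statement that, for every $d\ge2$, every Besicovitch set in $\mathbb R^d$ has upper Minkowski dimension $d$.

**Theorem 2.4.** *The following estimates hold.*

(i) *$\alpha(2,1)=2$ (Davies [3]) and $\alpha(3,1)=3$ (Wang and Zahl [17]).*

(ii) *$\alpha(4,1)\ge3.04$ (Katz and Zahl [10]).*

(iii) *$\alpha(d,k)=d$ if $k\ge2$ and $k<d\le2^{k-1}+k$ (Bourgain [2]; see also [13, Chapter 24]).*

## 3. Lower semicontinuity of solution mappings for multiobjective programs

In this section we show that large tie sets for many matrices $A$ force many flat pieces, with different directions, into a set of codimension one. We begin with the order property that is responsible for this.

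**Definition 3.1.** Let $Q\subset\mathbb R^k$ be a cube and $\epsilon\ge0$. A family $\mathcal L$ of affine maps $\ell(\tau)=b+V\tau$ from $Q$ to $\mathbb R^p$ is *$\epsilon$-unordered* if there are no $\ell,\ell'\in\mathcal L$ and $\tau\in Q$ with $\ell'(\tau)+\epsilon e\prec\ell(\tau)$. We call $V$ the *slope* and $b$ the *intercept* of $\ell$.

We shall use the following count. If $R\ge\delta>0$ and $S\subset[-R,R]^p$ contains no $u,u'$ with $u'+\delta e\prec u$, then

$$N(S,\delta)\le C(R/\delta)^{p-1},\tag{2}$$

where $C$ depends only on $p$. Indeed, arrange the cubes of the $\delta$-grid in chains $\{P+j\delta e\mid j\in\mathbb Z\}$. The set $S$ meets at most three cubes of each chain, and at most $C(R/\delta)^{p-1}$ chains meet $[-R,R]^p$.

Now select $k$ of the $n$ lower-level coordinates. Write $z=(z',z'')$ and $A=(A',A'')$ accordingly, with $z'\in\mathbb R^k$. For a cube $Q\subset\mathbb R^k$, let $\mathcal A(Q,\epsilon)$ be the set of matrices $A$ for which some $(x,y)\in J_A$ has the following property:

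$$\text{for each }\tau\in Q\text{ there is }z\in K(x)\text{ with }z'=\tau\text{ and }f_A(x,z)\preceq f_A(x,y)+\epsilon e.\tag{3}$$

**Lemma 3.2.** *The set $\mathcal A(Q,\epsilon)$ is closed. Fix $A''$. For each $A'$ with $A=(A',A'')\in\mathcal A(Q,\epsilon)$, choose a pair $(x,y)\in J_A$ satisfying (3) and put $u(A')=f_A(x,y)$. Then the maps $\tau\mapsto A'\tau-u(A')$ form an $\epsilon$-unordered family on $Q$.*

*Proof.* Let $A_j\to A$ with $A_j\in\mathcal A(Q,\epsilon)$. Along a subsequence, the corresponding pairs converge to some $(x,y)\in D$. This pair belongs to $J_A$, since a strict domination would persist for large $j$. For each fixed $\tau$, a cluster point of the corresponding points $z_j$ satisfies (3). Hence the set is closed.

Next let $A_i=(A_i',A'')$, $i=1,2$, have the chosen pairs $(x_i,y_i)$ and values $u_i$. Suppose that $A_1'\tau-u_1+\epsilon e\prec A_2'\tau-u_2$. Take $z$ from (3) for the second pair and this $\tau$. Then

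$$f_{A_1}(x_2,z)=f_{A_2}(x_2,z)+(A_1'-A_2')\tau\preceq u_2+\epsilon e+(A_1'-A_2')\tau\prec u_1.$$

This contradicts $(x_1,y_1)\in J_{A_1}$. ∎

We next estimate the set of slopes of an unordered family. Fix $p$ and $k$, and put $d=p+k$, $I=[0,1]^k$ and $\mathcal V=[0,1]^{p\times k}$. A family of affine maps on $I$ is *normalized* if its intercepts lie in $[0,1]^p$ and its slopes lie in $\mathcal V$. Let $G(\mathcal L)\subset\mathbb R^d$ be the union of its graphs, and define

$$\mu(\delta):=\min\{N(G(\mathcal L),\delta)\mid\mathcal L\text{ is normalized and every }V\in\mathcal V\text{ occurs as a slope}\}.$$

The next two lemmas use standard devices from the study of Kakeya sets, namely random translations and the superposition of scales. Related reductions for Hausdorff dimension appear in [11].

**Lemma 3.3.** *Let $\delta$ be dyadic. The slopes of a normalized $\delta$-unordered family form a set of outer measure at most $C\delta^{1-d}\log(1/\delta)/\mu(\delta)$, where $C$ depends only on $p$ and $k$.*

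*Proof.* The closure of the family $\mathcal L$ is still $\delta$-unordered. We may therefore assume that the set $S$ of slopes is compact and has measure $\lambda>0$. Apply (2) to $\{\ell(\tau)\mid\ell\in\mathcal L\}$ for each point $\tau$ of the $\delta$-grid in $I$. Since the slopes are bounded, we obtain

$$N(G(\mathcal L),\delta)\le C\delta^{-k}\delta^{1-p}=C\delta^{1-d}.$$

Choose $W_1,\dots,W_L$ independently and uniformly in $[-1,1]^{p\times k}$. A given point of $\mathcal V$ lies in $S+W_i$ with probability $2^{-pk}\lambda$. The $\delta$-grid in $\mathcal V$ has at most $(2/\delta)^{pk}$ points. Thus, for some $L\le C\lambda^{-1}\log(1/\delta)$, there is a choice for which the sets $S+W_i$ cover this grid.

Given $V\in\mathcal V$, write a nearest grid point as $V_1+W_i$, where $b+V_1\tau$ belongs to $\mathcal L$, and select the map $b+V\tau$. The selected maps form a normalized family with all slopes. Their graphs lie within distance $k\delta$ of the images of $G(\mathcal L)$ under the $L$ maps $(\tau,u)\mapsto(\tau,u+W_i\tau)$. These maps are uniformly Lipschitz, so $\mu(\delta)\le CL\delta^{1-d}$. The assertion follows. ∎

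**Lemma 3.4.** (a) *If $0<\alpha<\alpha(d,k)$, there is $c>0$ with $\mu(\delta)\ge c\delta^{-\alpha}$ for all dyadic $\delta$.*

(b) *If $\mu(\delta)\le C\delta^{1/2-d}$ for all dyadic $\delta$, then some $(d,k)$-set has upper Minkowski dimension less than $d$.*

*Proof.* Let $\epsilon_1,\epsilon_2,\dots$ be dyadic, and put $\delta_0=1$ and $\delta_j=\epsilon_j\delta_{j-1}$. Take a family that attains $\mu(\epsilon_j)$, and let $\ell_{j,W}$ be a member of it with slope $W$. Every $V\in\mathcal V$ has an expansion $V=\sum_{j\ge1}\delta_{j-1}W_j$, where the entries of $W_j$ lie in $\{0,\epsilon_j,\dots,1-\epsilon_j\}$. The series

$$\ell_V=\sum_{j\ge1}\delta_{j-1}\ell_{j,W_j}$$

defines an affine map with slope $V$. Let $B_0$ be the closure of the union of the graphs of these maps over $I$.

Fix $j$. The terms after the $j$-th contribute at most $C\delta_j$. The sum of the first $j-1$ terms is one of at most $\delta_{j-1}^{-pk}$ affine maps $\ell$, each with slope in $\mathcal V$. For each of them, the map $(\tau,u)\mapsto(\tau,\ell(\tau)+\delta_{j-1}u)$ sends a cube of side $\epsilon_j$ into a union of $C\delta_{j-1}^{-k}$ cubes of side $\delta_j$. To see this, subdivide the $\tau$-face of the cube into cubes of side $\delta_j$. Consequently

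$$N(B_0,\delta_j)\le C\delta_{j-1}^{-k(p+1)}\mu(\epsilon_j),\tag{4}$$

with $C$ independent of $j$. Each graph contains a disc of diameter one, and the orientations of these discs include an open subset of the Grassmannian. Hence a finite union $B$ of rotated copies of $B_0$ is a $(d,k)$-set. It also satisfies (4).

If (a) fails, we can choose $\epsilon_j\le\delta_{j-1}^{\,j}$ with $\mu(\epsilon_j)\le\epsilon_j^{-\alpha}$. Then $N(B,\delta_j)\le C\delta_j^{-\alpha-k(p+1)/j}$, which contradicts $\alpha<\alpha(d,k)$.

For (b), take $M=4k(p+1)$, $\delta_1=1/2$ and $\delta_j=\delta_{j-1}^M$ for $j\ge2$. By (4), $N(B,\delta_j)\le C\delta_j^{1/4-d}$. For $\delta_{j+1}\le\delta\le\delta_j$ it follows that

$$N(B,\delta)\le C(\delta_j/\delta)^d\,\delta_j^{1/4-d}\le C\delta^{1/(4M)-d}.$$

This proves (b). ∎

The following assumption concerns only the integers $p$ and $k$. It places no condition on the data of the program.

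**Assumption $H(p,k)$.** Either every $(p+k,k)$-set has upper Minkowski dimension $p+k$, or $\alpha(p+k,k)>p+k-1$.

**Lemma 3.5.** *Under $H(p,k)$, the slopes of every $0$-unordered family of affine maps from a cube in $\mathbb R^k$ to $\mathbb R^p$ form a null set.*

*Proof.* Rescale the cube to $I$, and split the family according to the integer parts of the intercept and the slope. Subtracting one affine map from all members of a subfamily leaves it $0$-unordered. It therefore suffices to treat a normalized family.

If its slopes have positive outer measure, Lemma 3.3 gives $\mu(\delta)\le C\delta^{1-d}\log(1/\delta)$ for all dyadic $\delta$. Then Lemma 3.4(b) excludes the first alternative of $H(p,k)$, and Lemma 3.4(a) excludes the second. ∎

**Theorem 3.6.** *Suppose that $H(p,k)$ holds. Then, for almost every $A$,*

$$\dim T_A(x,y)<k\quad\text{for all }(x,y)\in J_A.$$

*Proof.* If the convex set $T_A(x,y)$ has dimension at least $k$, its projection onto some $k$ coordinates contains a cube $Q$ with rational vertices. Then $A\in\mathcal A(Q,0)$. By Lemmas 3.2 and 3.5, this set is closed and its section at each $A''$ is null. By Fubini's theorem it is null. There are only countably many choices of the coordinates and of $Q$. ∎

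A bound for the lower Minkowski dimension gives an error bound that is uniform over $J_A$.

**Theorem 3.7.** *Suppose that $\alpha(p+1,1)\ge p+\beta$ with $\beta>0$. For almost every $A$ and every $0<\gamma<\beta/(p+\beta)$, there is $C$ such that*

$$|z-y|\le C\Big(\max_i\big[f_{A,i}(x,z)-f_{A,i}(x,y)\big]\Big)^{\gamma}\quad\text{for all }(x,y)\in J_A,\ z\in K(x).\tag{5}$$

*Proof.* The maximum in (5) is nonnegative and bounded. So (5) for one exponent implies it for all smaller ones, and we may fix $\gamma$. By absorbing an integer matrix into $f$, we may restrict attention to $A\in[0,1]^{p\times n}$.

Choose $\beta'\in(0,\beta)$ with $\gamma<\beta'/(p+\beta')$, and take $k=1$. By Lemmas 3.3 and 3.4(a), the slopes of a normalized $\delta$-unordered family have outer measure at most $C\delta^{\beta'}$. This holds for dyadic $\delta$, and hence for all $\delta\in(0,1]$.

Let $0<\epsilon\le r\le1$. Select one coordinate of $y$ and an interval $Q=[\tau_0,\tau_0+r]$, with $\tau_0\in r\mathbb Z$, that meets the range of this coordinate on $D$. There are at most $C/r$ such selections. Fix $A''$. By Lemma 3.2, the maps

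$$\tau\mapsto r^{-1}\big(A'(\tau_0+r\tau)-u(A')\big),\qquad\tau\in[0,1],$$

form an $(\epsilon/r)$-unordered family with slopes $A'\in[0,1]^p$. Their intercepts have norm at most $C/r$. By (2), the intercepts are covered by $Cr^{1-p}$ unit cubes. The maps belonging to one such cube form a normalized family after a translation. Fubini's theorem now gives

$$\operatorname{meas}\big(\mathcal A(Q,\epsilon)\cap[0,1]^{p\times n}\big)\le Cr^{1-p}(\epsilon/r)^{\beta'}.$$

The union over all selections has measure at most $C\epsilon^{\beta'}r^{-p-\beta'}$.

Take $\epsilon=2^{-j}$ and $r=2^{-j\gamma}$. These bounds are summable in $j$. By the Borel–Cantelli lemma, almost every $A$ avoids the union for all $j\ge j_0(A)$.

Fix such $A$ and $j$, and suppose that the maximum in (5) is at most $\epsilon$. By convexity, $f_A(x,\cdot)\preceq f_A(x,y)+\epsilon e$ on the segment $[y,z]$. If $|z-y|\ge2r$, some coordinate projection of this segment contains one of the intervals $Q$. Then $A\in\mathcal A(Q,\epsilon)$, which is excluded. Hence $|z-y|<2\cdot2^{-j\gamma}$. This proves (5) when the maximum is at most $2^{-j_0}$. The remaining case follows from the boundedness of $D$. ∎

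The passage from small tie sets to semicontinuity is the classical argument behind the injectivity condition in [15].

**Lemma 3.8.** *Let $(x,y)\in D$. Let $\tilde f:\tilde K\to\mathbb R^p$ be continuous on a nonempty compact set $\tilde K\subset\mathbb R^n$. Suppose that the graphs of $\tilde f$ and $f_A(x,\cdot)$ are at Hausdorff distance at most $\epsilon$. Then there are an efficient solution $\tilde y$ of $\tilde f$ on $\tilde K$ and a point $z\in K(x)$ such that*

$$|\tilde y-z|\le\epsilon,\qquad f_A(x,z)\preceq f_A(x,y)+2\epsilon e.$$

*In particular, if $K$ is continuous and $T_A(x,y)=\{y\}$, then $E_A$ and $WE_A$ are l.s.c. at $(x,y)$.*

*Proof.* The set $\{w\in\tilde K\mid\tilde f(w)\preceq f_A(x,y)+\epsilon e\}$ is nonempty and compact. A minimizer $\tilde y$ of $\sum_i\tilde f_i$ on it is efficient on $\tilde K$. Choose $z$ so that $(z,f_A(x,z))$ is within $\epsilon$ of $(\tilde y,\tilde f(\tilde y))$. This proves the first assertion.

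For the second, apply it to $\tilde f=f_A(x',\cdot)$ with $x'\to x$. Continuity of $K$ and uniform continuity of $f$ allow $\epsilon\to0$. Every cluster point of the points $z$ lies in $T_A(x,y)$, so $\tilde y\to y$. Finally, $E_A(x')\subset WE_A(x')$. ∎

The first example shows why we restrict attention to $J_A$.

**Example 1.** Let $X=[-1,1]^p$, $K(x)=[0,1]$ and $f(x,y)=yx$. For $|A|<1$ and small $\xi>0$,

$$WE_A(-A)=[0,1],\qquad WE_A(-A+\xi e)=\{0\},\qquad WE_A(-A-\xi e)=\{1\}.$$

Thus $WE_A$ is not l.s.c. at $(-A,1/2)$. This pair is optimal for a leader who minimizes $(y-1/2)^2$.

The second example shows that the threshold in Theorem 3.7 is sharp when $\beta=1$.

**Example 2.** We give a program for which (5) fails for every $\gamma>1/(p+1)$ and all $A$ near zero. For $p=1$, take $f=y^2$ on $[-1,1]$. Now let $p\ge2$ and $\Pi=\{u\in\mathbb R^p\mid\sum_iu_i=0\}$.

For $j\ge p$ put $r_j=2^{-j}$ and $N_j=\lceil r_j^{1-p}/j^2\rceil$. Since $\sum_jN_jr_j^{p-1}<\infty$, we can pack $N_j$ grid cubes of side $8r_j$, for all $j$, without overlap into a bounded part of $\mathbb R^{p-1}$. Identify $\mathbb R^{p-1}$ with $\Pi$ through the first $p-1$ coordinates, and denote the centers by $c_{j,i}$, $0\le i<N_j$. Let $\Theta$ be the closure of the set of triples $(c_{j,i},r_j,ir_j/N_j)$. Distinct points $\theta=(c,r,o)$ and $\theta'=(c',r',o')$ of $\Theta$ satisfy

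$$|c-c'|\ge4(r+r').\tag{6}$$

Let $h_\theta$ be the piecewise linear interpolant of $y^2/2$ at the nodes $o+r\mathbb Z$, with $h_\theta(y)=y^2/2$ if $r=0$. It is convex, and $0\le h_\theta(y)-y^2/2\le r^2/8$. Put $x=(\theta,b,v)$ and

$$D=\{(x,y)\mid\theta\in\Theta,\ b,v\in\Pi,\ |v|\le1,\ |y|\le2,\ |b+yv-c|\le r\},$$

$$f(x,y)=b+yv+h_\theta(y)e.$$

These data satisfy the assumptions of Section 2.1.

Let $A=a+\bar ae$ with $a\in\Pi$, $|a|\le1$ and $|\bar a|\le1$. Fix $j$ and write $r=r_j$. The nodes of level $j$ together form $(r/N_j)\mathbb Z$. So some $\theta=(c,r,o)$ has a node $y_0$ with

$$0\le y_0+r/2+\bar a<r/N_j.$$

The middle expression is the slope of $h_\theta(y)+\bar ay$ on $[y_0,y_0+r]$, and the preceding slope is negative. Hence $y_0$ minimizes this function. Also $|y_0+\bar a|\le r/2$. For $x=(\theta,c+y_0a,-a)$ we have $[y_0,y_0+r]\subset K(x)$ and

$$f_A(x,y_0+r)\preceq f_A(x,y_0)+j^2r^{p+1}e.\tag{7}$$

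We check that $(x,y_0)\in J_A$. Suppose that $f_A(x',y')-f_A(x,y_0)=w-\eta e\prec0$ with $w\in\Pi$. Then $\eta>0$ and $|w|\le p\eta$. Moreover,

$$\eta\le\tfrac12(y_0+\bar a)^2-\tfrac12(y'+\bar a)^2,\qquad w=b'+y'v'-c+(y'-y_0)a.$$

It follows that $|y'-y_0|\le r$ and $|w|\le pr^2/8\le r$. Thus $|c'-c|\le r'+2r$, and (6) gives $\theta'=\theta$. Now $\eta>0$ contradicts the minimality of $y_0$. Letting $j\to\infty$ in (7) shows that (5) fails for $\gamma>1/(p+1)$.

## 4. Stability for cooperative semivectorial bilevel programs

We now turn to the problem

$$\min_{x\in X}\ \min_{y\in\Psi(x)}\ U\big(f_A(x,y)\big),\tag{8}$$

where $\Psi$ is $E_A$ or $WE_A$. The function $U:\mathbb R^p\to\mathbb R$ is *admissible*, meaning that it is continuous and $u\prec u'$ implies $U(u)<U(u')$. A solution is a pair $(x,y)$ that minimizes $U\circ f_A$ on the graph of $\Psi$. An important parametric family is $U_t(u)=\max_i(u_i-t_i)$, where $t\in\mathbb R^p$ is the leader's reference point.

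**Lemma 4.1.** *Problem (8) has a solution, and all its solutions lie in $J_A$. Conversely, each pair in $J_A$ solves (8) with $\Psi=WE_A$ and $U=U_t$ for some $t$.*

*Proof.* By continuity, $U$ is nondecreasing for $\preceq$. Let $(x,y)$ minimize $U\circ f_A$ on $D$. Replace $y$ by a minimizer of $\sum_if_{A,i}(x,\cdot)$ on $T_A(x,y)$. The pair is still a minimizer, and now $y\in E_A(x)$. Thus (8) has solutions, and each of them minimizes $U\circ f_A$ on $D$. Such pairs lie in $J_A$. For the converse, take $t=f_A(x,y)$. ∎

**Remark 1.** The exceptional set in (Q) must not depend on the leader. For one fixed $t$ the question is elementary. Indeed, the function $a\mapsto\min_D[U_t(f_A(x,y))+a^\top y]$ is concave, and the optimal $y$ is unique at each of its points of differentiability. The difficulty is to obtain stability at every value of the parameter $t$.

### 4.1. Unconditional stability of solutions

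Put $\gamma_1=1/2$, $\gamma_2=1/3$ and $\gamma_3=1/76$.

**Theorem 4.2.** *Let (1) satisfy the assumptions of Section 2.1. For almost every $A$, the following statements hold for every admissible $U$ and every solution $(x,y)$ of (8).*

(i) *$\dim T_A(x,y)\le\lceil\log_2p\rceil$.*

(ii) *If $p\le3$, then $T_A(x,y)=\{y\}$, and the two choices of $\Psi$ give the same solutions. If in addition $K$ is continuous, then $E_A$ and $WE_A$ are l.s.c. at $(x,y)$.*

(iii) *If $p\le3$ and $0<\gamma<\gamma_p$, then (5) holds. Every perturbed problem as in Lemma 3.8 with $\epsilon\le1$ has an efficient solution within distance $C\epsilon^\gamma$ of $y$. The constant is independent of $U$, of $(x,y)$ and of the perturbed problem.*

*Proof.* By Lemma 4.1, $(x,y)\in J_A$. By Theorem 2.4, we may apply Theorem 3.7 with $\beta=1$ for $p\le2$, and with $\beta=0.04$ for $p=3$. This gives (5). Lemma 3.8 then gives $|\tilde y-y|\le\epsilon+C(2\epsilon)^\gamma$, which proves (iii).

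Inequality (5) also gives $T_A(x,y)=\{y\}$, so $y\in E_A(x)$. The two versions of (8) have the same value by the proof of Lemma 4.1, and hence the same solutions. Lemma 3.8 completes the proof of (ii).

For $p=1$, (i) follows from (ii). For $p\ge2$, put $k=\lceil\log_2p\rceil+1$. Then $p+k\le2^{k-1}+k$, so $H(p,k)$ holds by Theorem 2.4(iii). Now apply Theorem 3.6. ∎

By Example 2, the thresholds $\gamma_1$ and $\gamma_2$ for (5) cannot be increased.

### 4.2. Equivalence with the Kakeya conjecture

We now show that Kakeya estimates cannot be avoided. The next lemma is the main step. Cartesian products amplify a loss of dimension, as in the familiar tensor power trick. We use the room gained to separate a continuum of families of segments from one another. The resulting function violates Sard's theorem in the manner of Whitney's example [18].

**Lemma 4.3.** *Suppose that the Kakeya conjecture is false, and let $s\ge1$ be an integer. Then there are $q\ge1$, a compact set $Z\subset\mathbb R^q$ and a compactly supported $\varphi\in C^s(\mathbb R^q)$ with the following properties.*

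(i) *For each $(v,\sigma)\in[0,1)^q\times[0,1)$ there is $b$ such that $b+\tau v\in Z$ and $\varphi(b+\tau v)=\sigma$ for all $\tau\in[0,1]$.*

(ii) *$|\varphi(z)-\varphi(z_0)|\le C|z-z_0|^{s+1}$ for all $z_0\in Z$ and $z\in\mathbb R^q$.*

*Proof.* **Step 1: parameters.** There are a Besicovitch set $B\subset\mathbb R^d$ and $c\in(0,1)$ such that $N(B,\delta)\le C\delta^{-(1-c)d}$ for $0<\delta\le1$. Put $h=s+1$. Choose an integer $M$, then a multiple $q$ of $d$, and then $L$, so that

$$(M-1)c\ge2,\qquad q\ge2M+hM^2+1,\qquad L=Mq+hM^2+1.\tag{9}$$

Let $B_*=(\sqrt d\,B)^{q/d}\subset\mathbb R^q$. For each $w\in[0,1]^q$ there is $b_w$ with $b_w+[0,1]w\subset B_*$, and

$$N(B_*,\delta)\le C\delta^{-(1-c)q}.\tag{10}$$

Put $R=1+\max_{z\in B_*}|z|$. Let $\delta_0$ be dyadic with $(4R+1)\delta_0\le1$. It will be chosen small in Step 2, where the constants $C$ depend only on $B$, $c$ and $q$. Define

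$$\delta_{j+1}=\delta_j^M,\qquad\rho_j=\delta_{j+1}^h,\qquad V_j=(\delta_j\mathbb Z\cap[0,1))^q,\qquad\Sigma_j=\rho_j\mathbb Z\cap[0,1).$$

The grids $V_j\times\Sigma_j$ are nested. For $(v,\sigma)\in V_{j+1}\times\Sigma_{j+1}$, let $(v^-,\sigma^-)\in V_j\times\Sigma_j$ be obtained by rounding down each coordinate. We call $\sigma$ the *label*.

**Step 2: separated families.** We construct affine maps $\ell^j_{v,\sigma}:[0,1]\to\mathbb R^q$ with slope $v$, for $(v,\sigma)\in V_j\times\Sigma_j$, such that:

(A) the images of two maps of level $j$ with different labels are at distance at least $(4R+1)\delta_j$;

(B) $|\ell^{j+1}_{v,\sigma}-\ell^j_{v^-,\sigma^-}|\le R\delta_j$ on $[0,1]$.

Start with $\ell^0_{v,\sigma}(\tau)=\tau v+(3\sigma/\rho_0,0,\dots,0)$. At this level, images with different labels are at distance at least $2$.

Suppose that level $j$ is constructed, and write $\delta=\delta_j$. Take independent random vectors $\zeta_{\sigma,i}$, uniform in $[0,1]^q$, for $\sigma\in\Sigma_{j+1}$ and $1\le i\le L$. To each $(v,\sigma)\in V_{j+1}\times\Sigma_{j+1}$ assign the $L$ *candidates*

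$$\tau\mapsto\ell^j_{v^-,\sigma^-}(\tau)+\delta\,(b_w+\tau w+\zeta_{\sigma,i}),\qquad w=(v-v^-)/\delta,\quad1\le i\le L.$$

Each candidate has slope $v$ and satisfies (B). Its image lies in the set

$$\ell^j_{v^-,\sigma^-}([0,1])+\delta B_*+\delta\zeta_{\sigma,i}.$$

These sets are indexed by $(v^-,\sigma,i)$, so there are at most $L\delta^{-q-hM^2}$ of them. By (10), each is covered by $C\delta^{-M}\delta^{-(M-1)(1-c)q}$ cubes of side $\delta^M$. Hence, whatever the values of the random vectors, all candidate images together are covered by

$$P\le CL\,\delta^{-q-hM^2-M-(M-1)(1-c)q}$$

cubes of side $\delta^M$.

Call a candidate *bad* if its image comes within $(4R+1)\delta^M$ of the image of a candidate with another label. Fix $(v,\sigma)$, and condition on all $\zeta_{\sigma',i}$ with $\sigma'\ne\sigma$. The candidates with other labels are then fixed, and are covered by at most $P$ fixed cubes.

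The image of the $i$-th candidate for $(v,\sigma)$ is a fixed segment translated by $\delta\zeta_{\sigma,i}$. This segment is covered by $C\delta^{-M}$ cubes of side $\delta^M$. One translated cube comes within $(4R+1)\delta^M$ of one fixed cube with probability at most $C\delta^{(M-1)q}$. By (9), the conditional probability that the candidate is bad is therefore at most

$$CP\,\delta^{-M}\delta^{(M-1)q}\le CL\,\delta^{(M-1)cq-q-2M-hM^2}\le CL\delta.$$

The $L$ candidates for $(v,\sigma)$ are conditionally independent. So all of them are bad with probability at most $(CL\delta)^L$. The number of pairs $(v,\sigma)$ is $\delta^{-Mq-hM^2}=\delta^{1-L}$. Thus the probability that some pair has only bad candidates is at most $(CL)^L\delta$.

Choose $\delta_0<(CL)^{-L}$. Then at every level there is an outcome in which each pair has a candidate that is not bad. Take this candidate as $\ell^{j+1}_{v,\sigma}$. Property (A) holds at level $j+1$, and the induction is complete.

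**Step 3: the limit.** For $(v,\sigma)\in[0,1)^{q+1}$, let $(v_j,\sigma_j)\in V_j\times\Sigma_j$ be obtained by rounding down. By (B), the maps $\ell^j_{v_j,\sigma_j}$ converge to an affine map $\ell_{v,\sigma}$ with slope $v$, and

$$|\ell_{v,\sigma}-\ell^j_{v_j,\sigma_j}|\le2R\delta_j\quad\text{on }[0,1].$$

Let $z$ and $z'$ lie in the images of $\ell_{v,\sigma}$ and $\ell_{v',\sigma'}$, where $\sigma\ne\sigma'$. Let $j$ be the first index with $\sigma_j\ne\sigma_j'$. If $j\ge1$, then $|z-z'|\ge\delta_j$ by (A), while $|\sigma-\sigma'|\le\rho_{j-1}=\delta_j^h$. If $j=0$, then $|z-z'|\ge2-4R\delta_0\ge1$. In both cases

$$|\sigma-\sigma'|\le|z-z'|^{s+1}.$$

Let $Z$ be the closure of the union of all the images. It is compact. Setting $\varphi=\sigma$ on the image of $\ell_{v,\sigma}$ defines a function that extends continuously to $Z$, with $|\varphi(z)-\varphi(z')|\le|z-z'|^{s+1}$.

This inequality is the compatibility condition of Whitney's extension theorem [14, Chapter VI, Theorem 4] for the jet whose derivatives of orders $1,\dots,s$ vanish on $Z$. The theorem gives a $C^s$ extension with this jet and with Lipschitz derivatives of order $s$. Multiply it by a smooth cutoff function equal to one near $Z$. Then (i) holds by construction, and Taylor's formula gives (ii). ∎

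To pass from Lipschitz graphs to the Pareto order, let $p=q+1$ and $\kappa\ge1$. Define the linear isomorphism $\Lambda:\mathbb R^q\times\mathbb R\to\mathbb R^p$ by

$$\Lambda(z,w)=we+q\kappa\Big(z_1,\dots,z_q,-\sum_iz_i\Big)^{\!\top}.$$

It satisfies

$$\Lambda(z,w)\prec0\ \Longrightarrow\ w<-\kappa|z|.\tag{11}$$

This is clear for $q=0$. For $q\ge1$, the entries of the second summand have sum zero and are all less than $-w$. Hence $w<0$, and each of these entries has absolute value less than $q|w|$.

**Theorem 4.4.** *Suppose that the Kakeya conjecture is false, and let $s\ge1$ be an integer. Then there is a program (1) with the following properties.*

(i) *$X$ is a box, $K(x)=[0,1]$, and $f$ is of class $C^s$ and affine in $y$.*

(ii) *For every $A$ in a neighborhood of zero there are $t$ and $x_0$ such that each pair $(x_0,y)$, $y\in[0,1]$, solves (8) with $U=U_t$, for both choices of $\Psi$. Neither $E_A$ nor $WE_A$ is l.s.c. at any of these pairs.*

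*Proof.* Take $q$, $Z$ and $\varphi$ from Lemma 4.3. Define $\Lambda$ with a Lipschitz constant $\kappa\ge1$ of $\varphi$. Let $\Gamma$ be the compact set of pairs $(b,v)\in\mathbb R^q\times[0,1]^q$ for which $b+[0,1]v\subset Z$ and $\varphi$ is constant on this segment. By Lemma 4.3(ii),

$$|\varphi(b+yv)-\varphi(b)|\le C\operatorname{dist}((b,v),\Gamma)^{s+1}\qquad(b,v\in\mathbb R^q,\ 0\le y\le1).\tag{12}$$

Let $\Delta$ be the regularized distance from $\Gamma$ [14, Chapter VI, Theorem 2]. It is comparable to the distance and smooth off $\Gamma$, and its derivatives of order $i$ are $O(\operatorname{dist}^{1-i})$. Hence $\Delta^{s+1}$ is of class $C^s$. Let $\omega$ be a multiple of $\Delta^{s+1}$ that dominates the right side of (12). It vanishes on $\Gamma$.

Let $x=(b,v,\xi_0,\xi_1)$, where $(b,v)$ ranges over a box containing $\Gamma$ and $\xi_0,\xi_1\in[0,1]$. Define $f(x,y)=\Lambda(z,w)$, where

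$$z=b+yv,\qquad w=y\varphi(b)+\omega(b,v)+\xi_0y+\xi_1(1-y).$$

Then (i) holds, and (12) gives $w\ge y\varphi(z)$ on $D$.

Let $A=-\Lambda(v_0,\sigma_0)$ with $(v_0,\sigma_0)\in(0,1)^{q+1}$. These vectors form a nonempty open set. Take $b_0$ from Lemma 4.3(i), and put $x_0=(b_0,v_0,0,0)$ and $t=\Lambda(b_0,0)$. Then

$$f_A\big((b_0,v_0,\xi_0,\xi_1),y\big)=t+\big(\xi_0y+\xi_1(1-y)\big)e.\tag{13}$$

In particular, $f_A(x_0,\cdot)\equiv t$ and $E_A(x_0)=WE_A(x_0)=[0,1]$.

For an arbitrary $(x,y)\in D$ put $z_0=b_0+yv_0$. Since $\varphi(z_0)=\sigma_0$, we have

$$f_A(x,y)-t=\Lambda\big(z-z_0,\ w-y\varphi(z_0)\big),\qquad w-y\varphi(z_0)\ge-\kappa|z-z_0|.$$

By (11), $f_A(x,y)\prec t$ is impossible. So $U_t\circ f_A\ge0$ on $D$, and every pair $(x_0,y)$ is a solution.

By (13), both solution sets at $(b_0,v_0,\xi,0)$ equal $\{0\}$ for $\xi>0$. At $(b_0,v_0,0,\xi)$ they equal $\{1\}$. Hence lower semicontinuity fails at every $(x_0,y)$. Finally, absorb one of the vectors $A$ into $f$, so that the open set contains zero. ∎

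We can now prove the main result.

**Theorem 4.5.** *Fix an integer $s\ge1$. The following statements are equivalent.*

(a) *For every $d\ge2$, every Besicovitch set in $\mathbb R^d$ has upper Minkowski dimension $d$.*

(b) *For all $m,n,p$ and every program (1) that satisfies the assumptions of Section 2.1 and has continuous $K$, almost every $A$ has this property: $E_A$ and $WE_A$ are l.s.c. at every solution of (8), for every admissible $U$.*

(c) *Statement (b) holds for the leaders $U_t$, $t\in\mathbb R^p$, and for the programs in which $X$ is a box, $K(x)=[0,1]$, and $f$ is of class $C^s$ and affine in $y$.*

(d) *For every $d\ge2$ and every locally Lipschitz $g:\mathbb R^{d-1}\to\mathbb R$, the directions of the nondegenerate segments in the graph of $g$ form a null subset of the unit sphere.*

(e) *For every $d\ge2$, no graph of a $C^s$ function on $\mathbb R^{d-1}$ contains nondegenerate segments in a nonempty open set of directions.*

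(f) *For every $d\ge2$, every Besicovitch set in $\mathbb R^d$ has Assouad dimension $d$.*

*Proof.* Statement (a) gives $H(p,1)$ for every $p$. Theorem 3.6 and Lemmas 3.8 and 4.1 then give (b). Clearly (b) implies (c), and (c) implies (a) by Theorem 4.4.

We next show that (a) implies (d). Write the graph as $w=g(\tau,z)$, with $\tau\in\mathbb R$ and $z\in\mathbb R^{d-2}$. The directions with zero $\tau$-component form a null set. Every other segment contains the graph of an affine map $\tau\mapsto(z(\tau),w(\tau))$ over an interval $Q$ with rational endpoints. By countable subadditivity, we may fix $Q$ and a ball containing all the points $(\tau,z(\tau))$ considered. Let $\kappa\ge1$ be a Lipschitz constant of $g$ on this ball.

By (11), the maps $\tau\mapsto\Lambda(z(\tau),w(\tau))$ form a $0$-unordered family. Their slopes form a null set by Lemma 3.5. Since $\Lambda$ is invertible and slopes are smooth coordinates on the two open hemispheres of directions, (d) follows.

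Statement (d) implies (e). Statement (a) implies (f), because the Assouad dimension is at least the upper Minkowski dimension.

It remains to show that (e) and (f) fail when (a) fails. Take $\varphi$ from Lemma 4.3. For each $(v,\sigma)\in(0,1)^{q+1}$, the graph of the $C^s$ function $g(\tau,z)=\tau\varphi(z)$ contains a segment

$$\{(\tau,\ b+\tau v,\ \tau\sigma)\mid0\le\tau\le1\}\subset\mathbb R^{q+2}.$$

Hence (e) fails. These segments have length at least one and lie in the graph of $g$ over $[0,1]\times Z$. This compact set is a bi-Lipschitz image of a subset of $\mathbb R^{q+1}$. A finite union of rotated copies of it is a Besicovitch set in $\mathbb R^{q+2}$ of Assouad dimension at most $q+1$. Hence (f) fails. ∎

**Remark 2.** The equivalences concern all dimensions together. The conjecture in $\mathbb R^{p+1}$ suffices for (b) with $p$ objectives and arbitrary $m,n$. The converse construction increases the dimension, and we do not claim an equivalence for fixed $p$.

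## 5. Conclusions

The stability theory of semivectorial bilevel programs depends on the lower semicontinuity of the follower's solution mapping. We asked whether generic linear perturbations provide this property at the solutions of all cooperative leaders when the follower is convex. They do so for at most three objectives, with a Hölder rate. For any number of objectives they reduce the tie sets to at most logarithmic dimension. A positive answer for all numbers of objectives is equivalent to the Kakeya conjecture for upper Minkowski dimension.

We have not proved that conjecture, and the estimates in Theorem 2.4 do not decide (Q) for $p\ge4$. By Theorem 3.7, any bound $\alpha(p+1,1)>p$ would settle the case of $p$ objectives. It would be interesting to know whether the order structure allows a direct proof for $p=4$. The lower semicontinuity of the leader's own solution mapping, also raised in [12], is not addressed here.
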